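# Bayesian Optimisation with Unknown Anisotropic Length Scales: A $T^{2/3}$ Regret Barrier Beyond Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimisation is commonly run with one unknown length scale per input coordinate. Ziomek, Adachi and Osborne (2024) showed that a single unknown length scale need not change the exponent of the regret, and left the anisotropic case open. We determine what happens for the RBF kernel in dimension $d=T^{o(1)}$. On kernels with subpolynomial information gain, an oracle that knows the length scales has regret exponent $1/2$. Without that knowledge, the minimax exponent is $1/2$ if $d=O(\log T)$ and $2/3$ otherwise. When $r=o(\log T)$ unknown coordinates are strongly relevant and the rest are weakly relevant, we find the whole Pareto frontier of regret up to $T^{o(1)}$ factors. Once $\binom dr\ge\sqrt T$, random search followed by commitment attains all of this frontier. The barrier persists for sufficiently smooth Matérn kernels.

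## 1 Introduction

Bayesian Optimisation (BO) maximises a black-box function with the help of a kernel, whose length scales say how quickly the function may vary. In practice each coordinate usually has its own length scale, a choice called automatic relevance determination (ARD). If only a few length scales are short, the function is easy to optimise even in high dimension, provided that they are known.

They are rarely known. A-GP-UCB [1] shrinks all length scales by a growing factor $g(T)$, and pays $g(T)^d$ in its regret bound. LB-GP-UCB [2] reduces this to $d\ln g(T)$ for a single shared length scale. Its authors name the anisotropic case as an open problem, and expect that a suitable bound on the information gain would be enough to extend their method. The underlying question is whether an optimiser can learn which coordinates matter and still keep up with one that was told.

We show that in general it cannot. The weakly relevant coordinates can jointly penalise every query that would reveal the strongly relevant ones. An oracle never needs such queries. Any other optimiser must pay for them or risk missing the maximum. Our contributions are as follows.

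- We prove that unknown ARD length scales raise the minimax regret exponent from $1/2$ to $2/3$ exactly when $d/\ln T$ is unbounded. The only restriction on the length scales is small information gain.
- We determine the Pareto frontier for $r$ strongly relevant coordinates, and give an algorithm that attains it. This shows when random search followed by commitment is optimal.
- We bound the information gain of anisotropic RBF kernels from both sides. In fixed dimension, we also remove a factor of order $(\theta_0/\theta^\star)^d$ from the regret bound of [2], where $\theta_0$ and $\theta^\star$ are the initial and optimal length scales.

## 2 Problem Statement and Preliminaries

Let $\mathcal X=[-1,1]^d$ and let the horizon $T\ge2$ be known. At step $t$ the optimiser queries $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\xi_t$, with independent standard Gaussian noise. With $f^\star=\max_{\mathcal X}f$, its regret is
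$$R_T(f)=\mathbb E\sum_{t=1}^T\big(f^\star-f(x_t)\big).$$
The letters $c,C$ denote positive universal constants.

For $\theta\in(0,\infty]^d$, the RBF kernel is
$$k^\theta(x,x')=\exp\Big(-\sum_{i=1}^d (x_i-x_i')^2/\theta_i^2\Big).$$
We write $\|\cdot\|_\theta$ for the norm of its reproducing kernel Hilbert space (RKHS). The maximum information gain (MIG) is $\gamma_T(\theta)=\max\frac12\ln\det(I+K)$, where $K$ ranges over Gram matrices of $T$ points. Put
$$V(\theta)=\prod_{i}\max\{1,1/\theta_i\},\qquad \mathcal F_\theta=\big\{f:\ \|f\|_\infty\le1,\ \|f\|_\theta\le\sqrt{V(\theta)}\big\}.$$
This norm bound is the anisotropic version of the scaling in [2], with $\theta_0=1$. The class $\mathcal F_\theta$ contains the unit ball of the RKHS, and equals it when $V(\theta)=1$.

We work in the Chebyshev basis. Taking cosines coordinatewise, write
$$f(\cos\phi)=\sum_{\alpha\in\mathbb Z^d}c_\alpha(f)\,e^{\mathrm i\alpha\cdot\phi}.$$
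The coefficients are real and do not depend on the signs of the $\alpha_i$. With the convention $\infty^0=1$, define
$$w_\theta(\alpha)=\prod_i\min\{1,e^2(1+\theta_i)^{-|\alpha_i|}\},$$
$$\Lambda_\theta=\{\alpha:w_\theta(\alpha)\ge T^{-3}\},\qquad \Gamma(\theta)=\sum_\alpha\min\{1,T^3w_\theta(\alpha)\}.$$

**Lemma 2.1.** *Every $f$ in the RKHS of $k^\theta$ satisfies $|c_\alpha(f)|\le w_\theta(\alpha)\|f\|_\theta$.*

Thus $\Gamma(\theta)$ acts as an effective dimension. The next result compares it with the MIG through a soft count of the relevant coordinates,
$$D_s(\theta)=\sum_i\min\{1,\theta_i^{-s}\}.$$
Both results are proven in Appendix A.

**Proposition 2.2.** *Let $s\in(0,1/2]$.*

1. $V(\theta)\le|\Lambda_\theta|\le\Gamma(\theta)\le T^{3s}(9/s)^{4D_s(\theta)}V(\theta)$.
2. $\frac13\,2^{-D_s(\theta)}\min\{V(\theta),T\}\le\gamma_T(\theta)\le\Gamma(\theta)\ln(1+T)$.
3. *If $s$ is fixed, $d=T^{o(1)}$ and $T$ is large, then $\gamma_T(\theta)\le T^{s/11}$ implies $\Gamma(\theta)\le T^{4s+4s\ln(9/s)}$.*

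## 3 Random Search with Guarded Elimination

The algorithm takes an integer exploration budget $n\in[\sqrt T,T]$ and a set $\Theta$ of candidate length scale vectors, which may be infinite or empty. It uses the grid $G=\mathcal X\cap(dT^3)^{-1}\mathbb Z^d$ and the confidence parameter $\beta=C_0d^2\ln(2dT)$, where $C_0\ge2$ is a large universal constant.

**Random search.** Draw $\phi_1,\dots,\phi_n$ uniformly from $[0,2\pi]^d$ and query $x_t=\cos\phi_t$. For a finite symmetric set $A\subset\mathbb Z^d$, put
$$\hat f_A(x)=\frac1n\sum_{t=1}^ny_t\sum_{\alpha\in A}e^{\mathrm i\alpha\cdot(\arccos x-\phi_t)},\qquad \sigma(A)=\beta\sqrt{|A|/n}.$$
Let $\mathcal L=\{\Lambda_\theta:\theta\in(0,\infty]^d,\ |\Lambda_\theta|\le n\}$. Call $A\in\mathcal L$ *stable* if
$$\max_G|\hat f_{A'\setminus A}|\le2\sigma(A')\quad\text{for every }A'\in\mathcal L.$$
Let $\hat A$ be a stable set of least cardinality, and let $\hat x$ maximise $\hat f_{\hat A}$ on $G$. If no set is stable, $\hat x$ is arbitrary. This selection rule is of Goldenshluger–Lepski type [3].

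**Elimination.** For $U\subset\mathbb Z^d$ with $|U|=p$, let $\varphi(x)=\big(\prod_i\cos(\alpha_i\arccos x_i)\big)_{\alpha\in U}$. The routine $\mathrm{PE}(U)$ is standard phased elimination [4, 5]. It starts from $G_0=G$, and phase $i=0,1,\dots$ proceeds as follows.

- Choose a distribution $\pi$ on $G_i$ such that the range of $\Sigma=\mathbb E_\pi\varphi\varphi^\top$ contains $\varphi(G_i)$, and $Q(x,x')=\varphi(x)^\top\Sigma^+\varphi(x')$ satisfies $Q(x,x)\le p$ on $G_i$. The Kiefer–Wolfowitz theorem [6] guarantees that one exists.
- Query $2^ip$ independent draws from $\pi$, and let $\tilde f(x)$ be the average of $y_tQ(x,x_t)$ over them.
- Set $G_{i+1}=\{x\in G_i:\tilde f(x)\ge\max_{G_i}\tilde f-4\beta2^{-i/2}\}$.

We apply it to the nested sets $U_j=\bigcup\{\Lambda_\theta:\theta\in\Theta,\ \Gamma(\theta)\le2^j\}$. The *score* of a completed run of $m$ queries is its mean observation minus $\beta/\sqrt m$.

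> **Algorithm 1: Random search with Guarded Elimination (RGE).** Halt as soon as $T$ queries have been made.
>
> 1. Perform random search for $n$ steps and compute $\hat x$.
> 2. Query $\hat x$ for $n$ steps, and let $b$ be the score of this run.
> 3. For $j=\lceil\log_2T\rceil,\dots,0$ with $1\le|U_j|\le n$:
>    - Run $\mathrm{PE}(U_j)$ for $T_j=\lfloor n^2/|U_j|\rfloor$ steps.
>    - Abort the run as soon as its first $t$ observations sum to less than $tb-61\beta n$.
>    - If the run is completed and its score exceeds $b$, replace $b$ by that score.
> 4. For the remaining steps, draw uniformly from the queries of the run whose score is $b$.

The decreasing model sizes and the replay of earlier runs follow Hadiji [7] and Zhu and Nowak [8]. The abort rule is a misspecification test in the spirit of [9]. With $\Theta=\emptyset$, the algorithm is random search followed by commitment to $\hat x$.

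## 4 Regret Bounds and Proof Sketch

Let $\mathfrak R_T(\eta)$ be the minimax regret over all $f$ such that $\|f\|_\theta\le1$ for some $\theta$ with $\gamma_T(\theta)\le T^\eta$.

**Theorem 4.1 (Dichotomy).** *For every sequence of dimensions $d=d_T=T^{o(1)}$,*
$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \frac{\ln\mathfrak R_T(\eta)}{\ln T}=\begin{cases}1/2&\text{if }d_T=O(\ln T),\\[2pt] 2/3&\text{otherwise.}\end{cases}$$
*An oracle that knows $\theta$ achieves exponent $1/2$ in both cases.*

To describe the transition, and to allow large information gain, let $1\le r\le d$. Let $\Theta_{r,L}$ be the set of $\theta$ with at most $r$ coordinates below $L$. For $r=d$ this is no restriction. For $V\ge1$, put
$$\mathcal F(V)=\bigcup_{\theta\in\Theta_{r,L},\ V(\theta)\le V}\mathcal F_\theta,\qquad M=\binom dr,\qquad \Phi(n,V)=\min\Big\{1,\sqrt{\frac Vn},\frac{MV}n\Big\}.$$

**Theorem 4.2 (Pareto frontier).** *Suppose that $r=o(\ln T)$, $\ln(2d)=o(\ln L)$ and $\ln L=o(\ln T)$. Then $\gamma_T(\theta)=T^{\pm o(1)}V(\theta)$ for all $\theta\in\Theta_{r,L}$ with $V(\theta)\le T$. Moreover, uniformly in $n$ and $V$:*

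1. *RGE with budget $n$ and $\Theta=\Theta_{r,L}$ has regret at most $T^{o(1)}\big(n+T\Phi(n,V)\big)$ on $\mathcal F(V)$, for all $V\ge1$ at once.*
2. *Every algorithm with regret at most $n$ on $\mathcal F(1)$ has worst-case regret at least $T^{1-o(1)}\Phi(n,V)$ on $\mathcal F(V)$.*
3. *For $1\le V\le T$, the minimax regret on $\mathcal F(V)$ is*
$$T^{\pm o(1)}\min\big\{\sqrt{MVT},\ V^{1/3}T^{2/3}\big\}.$$

Both theorems are derived in Appendix D from the following two finite-horizon bounds.

**Proposition 4.3.** *Let $f\in\mathcal F_\theta$ with $\Gamma(\theta)\le n$. Put $N=|U_{\lceil\log_2\Gamma(\theta)\rceil}|$ if $\theta\in\Theta$, and $N=\infty$ otherwise. Then RGE satisfies*
$$R_T(f)\le C\beta\Big(n\ln T+T\min\Big\{\sqrt{\Gamma(\theta)/n},\ N/n\Big\}\Big).$$

**Proposition 4.4.** *Let $L^2\ge2d$ and $\theta^0=(1,L,\dots,L)$. If an algorithm has regret at most $n$ on $\mathcal F_{\theta^0}$, then for every $V\ge1$,*
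$$\sup_{f\in\mathcal F(V)}R_T(f)\ge\frac{c\,T\,\Phi(n,V)}{W},\qquad W=d^3L^4e^{3r}\binom{2r+\lceil\ln T\rceil}{r}.$$

*Proof sketch.* The full proofs are in Appendices B and C.

For the upper bound, one random design serves all length scales, and the family $\mathcal L$ is small enough for a union bound. This gives the term $\sqrt{\Gamma/n}$. A well-specified elimination run raises $b$ to within $C\beta N/n$ of $f^\star$, and the abort rule protects that value afterwards.

For the lower bound, write $x=(z,v)$ with $z$ scalar, and let $q=r-1$. We hide a small peak, proportional to $\prod_{i\in S}v_i$, on an unknown set $S$ of $q$ coordinates. The query $v=(1,\dots,1)$ tests every $S$ at once, so the peak alone would be easy to find.

We therefore subtract a multiple of $(\|v\|^2-q)^2$. This penalty has degree four, so it fits within length scales $L=T^{o(1)}$ and costs the oracle only a factor $T^{o(1)}$. Every query with $\|v\|^2>q+1$ now has regret $T^{-o(1)}$. Every other query tests only about a $1/M$ fraction of the sets $S$.

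Ruling out a peak of height $\varepsilon$ at $V$ possible positions of $z$ therefore costs about $\min\{V/\varepsilon^2,MV/\varepsilon\}$. Equating this with $n$ gives $\varepsilon\approx\Phi(n,V)$. ∎

*Table 1: Regret up to $T^{o(1)}$ factors.*

| Class | Achieved with known $\theta$ | Minimax with unknown $\theta$ |
|---|---|---|
| Subpolynomial MIG, $d=O(\ln T)$ | $T^{1/2}$ | $T^{1/2}$ |
| Subpolynomial MIG, $d/\ln T\to\infty$ | $T^{1/2}$ | $T^{2/3}$ |
| $\mathcal F(V)$ | $\sqrt{VT}$ | $\min\{\sqrt{MVT},\,V^{1/3}T^{2/3}\}$ |

**Optimality.** By Theorem 4.2, every algorithm is matched up to $T^{o(1)}$, on all classes $\mathcal F(V)$ at once, by RGE with a suitable budget. If $M\ge\sqrt T$, the term $MV/n$ in $\Phi$ is redundant for $n\le T$. Then $\Theta=\emptyset$ suffices, so random search followed by commitment attains the whole frontier. In this regime, insisting on regret $T^{1/2+o(1)}$ for the single kernel $k^{\theta^0}$ forces regret $T^{3/4-o(1)}$ on other kernels with subpolynomial MIG.

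**Fixed dimension.** Take $\Theta=(0,\infty]^d$ and $n=\lceil\sqrt T\rceil$, and use $s=\delta=1/\ln T$ in Proposition 2.2 and in (7) below. The regret is then $\tilde O(V(\theta)\sqrt T)$ for every $\theta$. The bound of [2] is $\tilde O(V(\theta)^2\sqrt T)$, for isotropic $\theta$ only. By Proposition 4.4, linear dependence on $V$ is optimal, up to logarithms, among algorithms with regret $\tilde O(\sqrt T)$ at $V=1$.

**Extension to Matérn kernels.** The barrier does not rely on analyticity. The following result is proven in Appendix E.

**Proposition 4.5.** *For every $\eta>0$ there is a $\nu_0$ with the following property. For each $\nu\ge\nu_0$ and all large $T$, there is a family of $\nu$-Matérn ARD kernels in dimension $d\le T^\eta$ such that regret $T^{1/2+\eta}$ is achievable on each unit ball, while the minimax regret on their union is at least $T^{2/3-\eta}$.*

## 5 Related Work

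The closest BO results are [1, 2], which prove upper bounds only. For a known kernel, Ma and Scarlett [10] show that the rate $\sqrt{T\gamma_T}$ of [5] is essentially optimal, and Janz et al. [11] give sharp MIG rates in fixed dimension. Liu and Singh [12] prove that adapting to unknown kernel regularity has a cost. Tang et al. [13] find empirically that fitting ARD length scales can hurt in high dimension, but give no regret analysis.

The trade-off between $n$ and $TV/n$ is known for Hölder bandits [7] and nested linear bandits [8]. Our case $M=T^{o(1)}$ carries it over to length scales. In those works the price disappears once the complexity of the function is revealed. The barrier of Theorem 4.1 remains even then.

The idea of forcing $T^{2/3}$ regret through costly but informative actions comes from partial monitoring. Hao, Lattimore and Wang [14] used it for sparse linear bandits, and theirs is the closest lower bound to ours. It needs a specially designed action set and dimension at least $T^{1/3}$. On the hypercube, sparse linear bandits admit $\sqrt T$ regret [15]. Tyagi and Gärtner [16] showed that Hölder functions of a few unknown coordinates can also be optimised with the oracle's exponent. Our barrier arises on the ordinary cube, in barely superlogarithmic dimension, because the remaining coordinates are weakly relevant rather than irrelevant.

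Polynomial approximation from random samples under unknown anisotropy is studied by Adcock, Dexter and Moraga [17], and hyperbolic crosses are a standard tool in that area. Bergstra and Bengio [18] advocated random search on the grounds that the important coordinates are unknown. Theorem 4.2 gives a minimax counterpart of their argument.

## 6 Conclusions

An optimiser can learn anisotropic RBF length scales while keeping the oracle's exponent $1/2$ if and only if the dimension is at most logarithmic in the horizon. Beyond that, the exponent is $2/3$, and random search followed by commitment achieves it.

These are worst-case statements about exponents, and the $T^{o(1)}$ factors may be large at practical horizons. RGE is not computationally efficient. For Matérn kernels we prove a separation only for large $\nu$. The exact rate at a given smoothness, such as $\nu=5/2$, remains open.

## References

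[1] F. Berkenkamp, A. Schoellig, A. Krause. No-regret Bayesian optimization with unknown hyperparameters. JMLR, 2019.

[2] J. Ziomek, M. Adachi, M. Osborne. Bayesian optimisation with unknown hyperparameters: regret bounds logarithmically closer to optimal. NeurIPS, 2024.

[3] A. Goldenshluger, O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Annals of Statistics, 2011.

[4] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[5] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.

[6] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[7] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.

[8] Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

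[9] A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.

[10] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[11] D. Janz, A. Akhavan, A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[12] Y. Liu, A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. AISTATS, 2023.

[13] W.-T. Tang, M. Muthyala, J. Paulson. Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780.

[14] B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.

[15] T. Lattimore, K. Crammer, C. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. NeurIPS, 2015.

[16] H. Tyagi, B. Gärtner. Continuum armed bandit problem of few variables in high dimensions. WAOA, 2013.

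[17] B. Adcock, N. Dexter, S. Moraga. Optimal approximation of infinite-dimensional holomorphic functions II: recovery from i.i.d. pointwise samples. arXiv:2310.16940.

[18] J. Bergstra, Y. Bengio. Random search for hyper-parameter optimization. JMLR, 2012.

[19] N. Aronszajn. Theory of reproducing kernels. Transactions of the AMS, 1950.

[20] A. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.

## A Proofs of Lemma 2.1 and Proposition 2.2

**Lemma 2.1.** Let $\omega_i\sim N(0,2/\theta_i^2)$ be independent. Since $k^\theta(x,x')=\mathbb Ee^{\mathrm i\omega\cdot(x-x')}$, we can write $f(x)=\mathbb E[g(\omega)e^{\mathrm i\omega\cdot x}]$ with $\mathbb E|g|^2=\|f\|_\theta^2$. Thus $f$ extends to an entire function, and Cauchy–Schwarz gives
$$|f(z)|\le\|f\|_\theta\exp\Big(2\sum_i(\operatorname{Im}z_i)^2/\theta_i^2\Big).$$
In the integral defining $c_\alpha$, shift $\phi_i$ to $\phi_i-\mathrm i\,t_i\operatorname{sgn}\alpha_i$, where $t_i\ge0$. The cosine then has imaginary part at most $\sinh t_i$ in absolute value, so
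$$|c_\alpha|\le\|f\|_\theta\prod_i\exp\big(2\sinh^2(t_i)/\theta_i^2-t_i|\alpha_i|\big).$$
For each $i$, take the better of $t_i=0$ and $t_i=\ln(1+\theta_i)$, noting that $\sinh t\le e^t-1$. If $\theta_i=\infty$, then $f$ does not depend on $x_i$. ∎

**Proposition 2.2, part 1.** We have $w_\theta(\alpha)=1$ whenever $|\alpha_i|\le2/\theta_i$ for all $i$. This gives $V(\theta)\le|\Lambda_\theta|$, and $|\Lambda_\theta|\le\Gamma(\theta)$ is immediate. Since $\min\{1,y\}\le y^s$,
$$\Gamma(\theta)\le T^{3s}\prod_iZ_i,\qquad Z_i=1+\frac{2e}{(1+\theta_i)^s-1}.$$
Let $u_i=\min\{1,\theta_i^{-s}\}$. It suffices to show that $Z_i\le(9/s)^{4u_i}\max\{1,1/\theta_i\}$.

The inequality $(1+\theta_i)^s-1\ge s\min\{1,\theta_i\}\ln2$ gives $Z_i\le(9/s)\max\{1,1/\theta_i\}$, which settles the case $u_i\ge1/2$. If $u_i<1/2$, then $Z_i\le1+4eu_i\le18^{4u_i}\le(9/s)^{4u_i}$.

**Part 2.** For the upper bound we may assume $\Gamma=\Gamma(\theta)\le T$, because $\gamma_T\le T/2$. Let $\psi_\alpha$ represent the functional $c_\alpha$ in the RKHS. Then $\|\psi_\alpha\|_\theta\le w_\theta(\alpha)$ and $k^\theta(\cos\phi,\cdot)=\sum_\alpha\cos(\alpha\cdot\phi)\psi_\alpha$. Every $k^\theta(x,\cdot)$ is therefore within $\Gamma/T^3$ of the span of $\{\psi_\alpha:\alpha\in\Lambda_\theta\}$.

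Projecting on this span splits any Gram matrix into positive semidefinite parts $K_1+K_2$, with $\operatorname{rank}K_1\le\Gamma$, $\operatorname{tr}K_1\le T$ and $\operatorname{tr}K_2\le1$. Hence $\ln\det(I+K)\le\Gamma\ln(1+T)+1$, which gives the upper bound.

For the lower bound, consider the coordinates with $\theta_i\le1$, of which there are at most $D_s$. In each, place $\lfloor1/\theta_i\rfloor+1$ points at spacing $2\theta_i$. By Gershgorin's theorem, their Gram matrix has least eigenvalue at least $1-2\sum_{j\ge1}e^{-4j^2}\ge1/2$. The product grid has at least $V(\theta)$ points, and its Gram matrix has least eigenvalue at least $2^{-D_s}$. Keep at most $T$ of these points and use $\ln(1+y)\ge y\ln2$ on $[0,1]$.

**Part 3.** Suppose that the integral operator of $k^\theta$, under a finitely supported distribution, has eigenvalues $\mu_1\ge\dots\ge\mu_m\ge e^3/T$. We claim that
$$\gamma_T(\theta)\ge m.\tag{1}$$
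The eigenvalues sum to one, so $m\le T/e^3$. Draw $T$ points independently from the distribution. Expanding in principal minors and applying the Cauchy–Binet formula gives
$$\mathbb E\det(I+K)\ge\frac{T!}{(T-m)!}\,\mu_1\cdots\mu_m\ge(T/e)^m(e^3/T)^m=e^{2m},$$
which proves (1).

Now let $\gamma_T(\theta)\le T^{s/11}$, and suppose that $D_s\ge s\ln T$. Discard the coordinates with $u_i=0$, and put $h=(s/5)\ln T$. By continuity, there is a $\lambda\in(0,1/e]$ such that the numbers $q_i=\lambda u_i$ satisfy $\sum_iq_i\ln(1/q_i)=h$. Let $p_i=q_i^{2/s}\le e^{-4}\min\{1,\theta_i^{-2}\}$.

The uniform distribution on $\{\pm a_i\}$ gives the eigenvalues $(1\pm e^{-4a_i^2/\theta_i^2})/2$ in coordinate $i$. We can choose $a_i\le1$ so that these equal $1-p_i$ and $p_i$. The product distribution then has the eigenvalues $\mu_S=\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i)$.

Draw $S$ by including each $i$ independently with probability $q_i$, and let $Y=\sum_{i\in S}\ln(1/q_i)$. Then $\mathbb EY=h$. Splitting the sum at $q_i=d^{-2}$ and using $q\ln^2(1/q)\le3\sqrt q$, we get
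$$\operatorname{Var}Y\le\sum_iq_i\ln^2(1/q_i)\le2h\ln d+3=o(h^2).$$
So $|Y-h|\le h/2$ with probability at least $1/2$. Each set $S$ with this property has probability at most $e^{-Y}\le e^{-h/2}$, so there are at least $T^{s/10}/2$ of them. Since $\sum_ip_i\le h$, each also satisfies
$$\ln(1/\mu_S)\le2Y/s+2h\le4h/s=\tfrac45\ln T.$$
By (1), $\gamma_T\ge T^{s/10}/2$, a contradiction for large $T$.

Hence $D_s<s\ln T$. Part 2 now gives $V(\theta)\le T^s$ for large $T$, and part 1 finishes the proof. ∎

## B Proof of Proposition 4.3

Write $\Lambda=\Lambda_\theta$ and $\Gamma=\Gamma(\theta)$. Since $V(\theta)\le\Gamma\le T$, we have $\|f\|_\theta\le\sqrt T$ and $\theta_i\ge1/T$. Lemma 2.1 and the bound $|f(x)-f(x')|\le\sqrt2\,\|f\|_\theta\|(x-x')/\theta\|$ give
$$\sum_{\alpha\notin\Lambda}|c_\alpha(f)|\le1/T,\qquad\max_Gf\ge f^\star-1/T.\tag{2}$$

**Step 1: the good event.** Every member of $\mathcal L$ lies in $[-T,T]^d$. It is determined by which of the inequalities
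$$\sum_it_i\alpha_i\le2|\operatorname{supp}\alpha|+3\ln T,\qquad\alpha\in\{0,\dots,T\}^d,$$
hold at $t_i=\min\{\ln(1+\theta_i),\,3+3\ln T\}$. A family of $H$ half-spaces in $\mathbb R^d$ has at most $(H+1)^d$ membership patterns. Therefore $|\mathcal L|\le(T+2)^{d^2}$.

Consider the estimates $\hat f_A(x)$ and $\hat f_{A'\setminus A}(x)$ for $A,A'\in\mathcal L$ and $x\in G$, and the estimates $\tilde f(x)$ of completed phases. Conditionally on the past, each is an average of $m$ independent copies of a variable $yQ$ with $|Q|\le p$ and $\mathbb EQ^2\le p$. Here $p\le m$ is the size of the index set used.

For $k\ge2$ we have $\mathbb E|yQ|^k\le C^kk!\,p^{k-1}$. By Bernstein's inequality, for $u\ge1$ the average is within $Cu\sqrt{p/m}$ of its mean with probability at least $1-2e^{-u}$. There are at most $|G|(2|\mathcal L|^2+T)$ estimates. For large $C_0$, the following therefore hold together with probability at least $1-1/T$:

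- every estimate is within $\beta\sqrt{p/m}$ of its mean;
- $|\sum_{t\in I}\xi_t|\le\beta\sqrt{|I|}$ for every time interval $I$.

The complementary event adds at most $2$ to the regret, so we assume that both hold.

**Step 2: random search.** The mean of $\hat f_A$ is the part of the Chebyshev series of $f$ indexed by $A$. By (2), the set $\Lambda$ is stable and $|\hat f_\Lambda-f|\le2\sigma(\Lambda)$ on $G$. In particular, $|\hat A|\le|\Lambda|$. Stability of both sets gives, on $G$,
$$|\hat f_{\hat A}-\hat f_\Lambda|\le|\hat f_{\hat A\setminus\Lambda}|+|\hat f_{\Lambda\setminus\hat A}|\le2\sigma(\hat A)+2\sigma(\Lambda)\le4\sigma(\Lambda).$$
Hence $f^\star-f(\hat x)\le12\sigma(\Lambda)+1/T\le13\sigma(\Lambda)$. A score never exceeds the average of $f$ over its run, and $b$ never decreases. So after line 2 we always have
$$0\le f^\star-b\le15\beta\sqrt{\Gamma/n}.\tag{3}$$

**Step 3: elimination.**

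**Lemma B.1.** *Suppose that $|f|\le1$, that $\max_Gf\ge f^\star-1/T$, and that $f$ is uniformly within $1/T$ of a linear combination of the features indexed by $U$. On the good event, the first $t\le T$ steps of $\mathrm{PE}(U)$ have regret at most $60\beta\sqrt{|U|t}$.*

*Proof.* The estimate $\tilde f$ is unbiased for linear combinations of the features. Its bias for $f$ is therefore at most $(1+\sqrt p)/T\le\beta2^{-i/2}$ in a completed phase $i$, and its error is at most $2\beta2^{-i/2}$. So the best point of $G$ survives, and every point of $G_{i+1}$ is within $8\beta2^{-i/2}$ of it in value.

Relative to that point, phase $0$ costs at most $2\sqrt{pt}$. Phase $i\ge1$ costs at most $8\sqrt2\,\beta p2^{i/2}$, and is reached only if $2^{i-1}p\le t$. Sum the geometric series and add $1$ for the grid error. ∎

By (2), the lemma applies whenever $U_j\supseteq\Lambda$. Such a run costs at most $60\beta n$. Its first $t$ observations sum to at least $tf^\star-61\beta n$, so it is never aborted.

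**Step 4: the total.** Any run in line 3 that lasts $t$ steps passed the abort test after $t-1$ steps. Its regret is therefore at most $t(f^\star-b)+62\beta n+2$. Each step of line 4 has conditional expected regret at most $f^\star-b$. Lines 1 and 2 cost at most $4n$, and there are $O(\ln T)$ runs. With (3), this proves the bound involving $\sqrt{\Gamma/n}$.

The bound involving $N/n$ is trivial unless $\theta\in\Theta$ and $N\le n$. In that case let $j^\star=\lceil\log_2\Gamma\rceil$. Every run with $j\ge j^\star$ has $U_j\supseteq\Lambda$, and so costs at most $60\beta n$. Either the horizon is reached by the end of run $j^\star$, or that run is completed with $T_{j^\star}\ge n^2/(2N)$. From then on,
$$f^\star-b\le\frac{60\beta n}{T_{j^\star}}+\frac{2\beta}{\sqrt{T_{j^\star}}}\le\frac{124\beta N}{n}.$$
Using this in place of (3) for the remaining steps completes the proof. ∎

## C Proof of Proposition 4.4

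We use three standard facts.

- **(K1)** $\|gh\|_{k_1k_2}\le\|g\|_{k_1}\|h\|_{k_2}$ for any two kernels [19].
- **(K2)** For the isotropic RBF kernel with length scale $\ell$, the function $e^{-\|v\|^2/\ell^2}\sum_\alpha a_\alpha v^\alpha$ has squared norm at most $\sum_\alpha a_\alpha^2\,\alpha!\,(\ell^2/2)^{|\alpha|}$. So do its translates. This follows by expanding $e^{2v\cdot v'/\ell^2}$.
- **(K3)** For $u\ge1$, the kernel $u^dk^{\theta/u}-k^\theta$ is positive semidefinite, as comparing spectral densities shows. Hence $\|f\|_{\theta/u}\le u^{d/2}\|f\|_\theta$ [20, Lemma 4].

Since $\Phi$ is nonincreasing in $n$, we may take $n$ to be exactly the worst-case regret on $\mathcal F_{\theta^0}$, which is positive. Write $x=(z,v)$ with $v\in[-1,1]^{d-1}$, and set
$$q=r-1,\qquad H=\binom{2r+\lceil\ln T\rceil}{r},\qquad M'=\max\Big\{1,\frac M{de^{2r}}\Big\},$$
$$a=\frac1{12d^2L^4e^rH},\qquad\varepsilon=10^{-4}a\min\Big\{1,\sqrt{\frac Vn},\frac{M'V}n\Big\}.$$
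Then $\varepsilon\ge c\,\Phi(n,V)/W$, so it suffices to prove a lower bound of $T\varepsilon/1344$. Since $\mathcal F_{\theta^0}\subset\mathcal F(V)$, we may assume that
$$n\le T\varepsilon/1344.\tag{4}$$

**Step 1: the base function.** Let $E(v)=e^{-\|v\|^2/L^2}$, which lies in $[e^{-1/2},1]$, and define
$$\psi(v)=E(v)\big[\varepsilon-a(\|v\|^2-q)^2\big],\qquad\rho(z)=e^{-(z+1)^2},\qquad f_0(z,v)=\rho(z)\psi(v).$$
The absolute values of the coefficients of $(\|v\|^2-q)^2$ sum to at most $4d^2$. By (K2), the norm of $\psi$ at length scale $L$ is at most $\varepsilon+5ad^2L^4\le1/(2H)$. The function $\rho$ has norm $1$ at length scale $1$. By (K1), $f_0\in\mathcal F_{\theta^0}$ and $|f_0|\le1/2$.

Call $x$ *cheap* if $\|v\|^2\le q+1$, and *costly* otherwise. Let $\Delta(x)=\max f_0-f_0(x)$. We have $e^{-1/2}\varepsilon\le\max f_0=\max\psi\le\varepsilon$, and $\Delta(x)\ge(1-\rho(z))\max\psi$. At costly points, $f_0\le-e^{-9/2}a/2\le-a/200$. It follows that
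$$\Delta(x)\ge\varepsilon(z+1)^2/7\ \text{ for all }x,\qquad\Delta(x)\ge a/200\ \text{ for costly }x.\tag{5}$$

**Step 2: the alternatives.** Let $S$ be a set of $q$ coordinates of $v$, let $j\in\{0,\dots,\lfloor V\rfloor\}$, and put $m=q+\lceil\ln T\rceil$. With $u=\|v_S\|^2/2$, define
$$p_S(v)=\prod_{i\in S}v_ie^{(1-v_i^2)/2},\qquad g_j(z)=(z+1)e^{-(Vz-j)^2},\qquad h_S(v)=e^{-u}\sum_{l=0}^m\frac{u^l}{l!},$$
$$\chi_{S,j}=p_S\,g_j,\qquad f_{S,j}=f_0\,h_S+4\varepsilon E\,\chi_{S,j}.$$
Note that $|p_S|\le1$ and $|\chi_{S,j}|\le2$.

The factor $h_S$ keeps the norm of the first term small when the length scales on $S$ are shortened. It hardly changes the values. Indeed, $1-h_S$ is the probability that a Poisson variable of mean $u\le q/2$ exceeds $m$, so
$$0\le1-h_S\le e^{(e-1)u-m}\le1/T.$$

Define $\theta^S$ by giving $z$ length scale $1/V$, each $v_i$ with $i\in S$ length scale $(L^{-2}+1/2)^{-1/2}\ge1$, and every other coordinate length scale $L$. Then $\theta^S\in\Theta_{r,L}$ and $V(\theta^S)=V$. The kernel $k^{\theta^S}$ is a product of three RBF kernels, for which (K2) and (K3) give the following bounds.

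- In $z$, at length scale $1/V$: $\|\rho\|\le\sqrt V$ and $\|g_j\|\le3$.
- In $v$, at length scale $L$: $\|\psi\|\le1/(2H)$ and $\|E\|\le1$.
- In $v_S$, at length scale $\sqrt2$: $\|p_S\|\le e^{q/2}$ and
$$\|h_S\|^2\le\sum_{|\alpha|\le m}\ \prod_{i\in S}\binom{2\alpha_i}{\alpha_i}4^{-\alpha_i}\le\binom{m+q}q\le H.$$

By (K1), $\|f_{S,j}\|_{\theta^S}\le\sqrt V/2+12\varepsilon e^{q/2}\le\sqrt V$. Also $|f_{S,j}|\le1/2+8\varepsilon\le1$. Hence $f_{S,j}\in\mathcal F(V)$.

**Step 3: information costs regret.** A bar denotes the uniform average over $(S,j)$. There are at least $V$ values of $j$, and $\sum_{j\in\mathbb Z}e^{-2(y-j)^2}\le3$ for all $y$. So $\overline{g_j^2}\le3(z+1)^2/V$.

If $x$ is cheap and $q\ge1$, Maclaurin's inequality gives
$$\overline{p_S^2}\le e^q\Big(\frac{q+1}{d-1}\Big)^q\le\frac{e^{2q+1}}{\binom{d-1}q}\le\frac{de^{2r}}M.$$
Together with $|p_S|\le1$, this shows that $\overline{p_S^2}\le1/M'$ at cheap points. The same holds for $q=0$, where $M'=1$. Combining these bounds with (5),
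$$\overline{\chi_{S,j}^2}(x)\le\frac{21\Delta(x)}{\varepsilon M'V}\ \text{ for cheap }x,\qquad\overline{\chi_{S,j}^2}(x)\le\frac{2400\Delta(x)}{aV}\ \text{ for costly }x.\tag{6}$$

Let $P_0$ and $P_{S,j}$ be the laws of the history under $f_0$ and $f_{S,j}$. By the chain rule,
$$\mathrm{KL}(P_0\|P_{S,j})=\frac12\mathbb E_0\sum_t(f_{S,j}-f_0)^2(x_t)\le\frac1{4T}+16\varepsilon^2\,\mathbb E_0\sum_t\chi_{S,j}^2(x_t).$$
Since $\mathbb E_0\sum_t\Delta(x_t)\le n$, the bounds (6) and the choice of $\varepsilon$ give
$$\overline{\mathrm{KL}}\le\frac18+\frac{336\,n\varepsilon}{M'V}+\frac{38400\,n\varepsilon^2}{aV}\le\frac14.$$

**Step 4: the peak is missed.** Let $B_{S,j}$ be the set of cheap points with $|\chi_{S,j}|\ge1/4$. We compare three kinds of points.

- At $z=j/V$ and $v=\mathbf 1_S$, we have $f_{S,j}\ge4e^{-1/2}\varepsilon\ge2.4\varepsilon$.
- At cheap points outside $B_{S,j}$, we have $f_{S,j}\le2\varepsilon$.
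- At costly points, $h_S\ge1/2$ gives $f_{S,j}\le-a/400+8\varepsilon<0$.

Every query outside $B_{S,j}$ therefore has regret at least $0.4\varepsilon$ under $f_{S,j}$.

Let $N_{S,j}$ count the queries in $B_{S,j}$. Markov's inequality, (6) and (4) give $\overline{\mathbb E_0N_{S,j}}\le336n/\varepsilon\le T/4$. By the inequalities of Pinsker and Jensen,
$$\overline{\mathbb E_{S,j}N_{S,j}}\le T/4+T\sqrt{1/8}\le0.61\,T.$$
So some $f_{S,j}$ has regret at least $0.39\,T\cdot0.4\,\varepsilon\ge T\varepsilon/7$. ∎

## D Proofs of Theorems 4.1 and 4.2

If $\alpha\in\Lambda_\theta$, then $\Lambda_\theta$ contains every $\alpha'$ with $|\alpha_i'|\le|\alpha_i|$ for all $i$. Hence $\prod_i(1+2|\alpha_i|)\le\Gamma(\theta)$. Define the hyperbolic cross $\mathcal H_m(y)=\{\alpha\in\mathbb Z^m:\prod_i(1+2|\alpha_i|)\le y\}$. Then $U_j\subset\mathcal H_d(2^j)$, and for every $\delta>0$,
$$|\mathcal H_m(y)|\le y^{1+\delta}\Big(\sum_{l\in\mathbb Z}(1+2|l|)^{-1-\delta}\Big)^m\le y^{1+\delta}(1+1/\delta)^m.\tag{7}$$

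**Theorem 4.2.** For $\theta\in\Theta_{r,L}$ and each fixed $s$, we have $D_s(\theta)\le r+dL^{-s}=o(\ln T)$. Since $s$ can be arbitrarily small, Proposition 2.2 gives $\Gamma(\theta)\le T^{o(1)}V(\theta)$ uniformly. It also gives the claim about $\gamma_T$.

For part 1, let $f\in\mathcal F_\theta$ with $\theta\in\Theta_{r,L}$ and $V(\theta)\le V$. If $\Gamma(\theta)>n$, then $\Phi(n,V)\ge T^{-o(1)}$ and there is nothing to prove.

Otherwise, take $\alpha\in U_{\lceil\log_2\Gamma(\theta)\rceil}$. Then $\alpha\in\Lambda_{\theta'}$ for some $\theta'\in\Theta_{r,L}$ with $\Gamma(\theta')\le2\Gamma(\theta)$. Choose a set $S$ of $r$ coordinates containing all $i$ with $\theta_i'<L$. Then $\alpha_S\in\mathcal H_r(2\Gamma(\theta))$, and setting $\alpha_S$ to zero leaves an element of $\Lambda_{(L,\dots,L)}$. By (7) with arbitrarily small $\delta$,
$$N\le M\,|\mathcal H_r(2\Gamma(\theta))|\,\Gamma(L,\dots,L)\le T^{o(1)}MV.$$
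As $\beta=T^{o(1)}$, Proposition 4.3 proves part 1.

Part 2 follows from Proposition 4.4, because $\mathcal F_{\theta^0}\subset\mathcal F(1)$, $L^2\ge2d$ for large $T$, and $W=T^{o(1)}$.

For the upper bound in part 3, use part 1 with $n=\lceil\min\{\sqrt{MVT},V^{1/3}T^{2/3}\}\rceil$. For the lower bound, part 2 shows that the worst-case regret $R$ of any algorithm on $\mathcal F(V)$ satisfies $R\ge T^{1-o(1)}\Phi(R,V)$. Solving for $R$ gives the claim. ∎

**Theorem 4.1, upper bounds.** Fix a small $s$, and let $\eta=s/11$ and $\tau=4s+4s\ln(9/s)$. Note that $\tau\to0$ as $s\to0$. By Proposition 2.2, every admissible $\theta$ has $\Gamma(\theta)\le T^\tau$ for large $T$.

The oracle runs $\mathrm{PE}(\Lambda_\theta)$, and has regret at most $T^{1/2+\tau/2+o(1)}$ by Lemma B.1. RGE with $n=\lceil T^{2/3}\rceil$ and $\Theta=\emptyset$ has regret at most $T^{2/3+\tau/2+o(1)}$.

If $d\le\kappa\ln T$, take $n=\lceil\sqrt T\rceil$ and $\Theta=(0,\infty]^d$ instead. By (7) with $\delta=\tau^{-1/2}$,
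$$N\le(2T^\tau)^{1+\delta}e^{d/\delta}\le T^{\tau+(1+\kappa)\sqrt\tau+o(1)}.$$
By Proposition 4.3, the regret exponent is at most $1/2+\tau+(1+\kappa)\sqrt\tau$. Now let $s\to0$.

**Theorem 4.1, lower bounds.** Take $L=\exp\sqrt{\ln(2d)\ln T}$. For any $r=o(\ln T)$, Theorem 4.2 applies, and $\mathcal F(1)$ is a union of unit balls with $\gamma_T=T^{o(1)}$. So for every $\eta>0$,
$$\mathfrak R_T(\eta)\ge T^{-o(1)}\min\{\sqrt{MT},\,T^{2/3}\}.$$
The choice $r=1$ gives exponent at least $1/2$. If $\kappa_T=d_T/\ln T$ tends to infinity along a subsequence, take $r=\lceil\ln T/\ln\kappa_T\rceil=o(\ln T)$ along it. Then eventually $M\ge(d/r)^r\ge\kappa_T^r\ge T$, which gives exponent at least $2/3$. ∎

## E Proof of Proposition 4.5

The $\nu$-Matérn ARD kernel is the mixture $k_\nu^\theta=\mathbb E\,k^{\theta/\sqrt Z}$, where $Z=\nu/(2Y)$ and $Y\sim\mathrm{Gamma}(\nu,1)$. Fix a small $s>0$ and set
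$$d=\lceil T^{s^2}\rceil,\qquad L=T^{2s},\qquad r=\lceil2/s^2\rceil,\qquad\nu\ge\nu_0=2r/s.$$
We use the kernels $k_\nu^\theta$ with $\theta\in\Theta_{r,L}$ and $V(\theta)=1$.

**Unknown length scales.** For large $T$ we have $M\ge T$ and $W=T^{O(s)}$. By Proposition 4.4, the minimax regret on $\mathcal F(1)$ is at least $T^{2/3-O(s)}$.

The event $Z\in[1,1+1/d]$ has probability at least $c_\nu/d$. By (K3), the kernel $C_\nu d\,k_\nu^\theta-k^\theta$ is therefore positive semidefinite for some $C_\nu\ge1$. So the union of the Matérn unit balls contains $\zeta\mathcal F(1)$, where $\zeta=(C_\nu d)^{-1/2}$.

An observation of $\zeta f$ can be simulated from one of $f$ by scaling it and adding Gaussian noise. Hence the minimax regret on the union is at least $\zeta\,T^{2/3-O(s)}=T^{2/3-O(s)}$.

**Known length scales.** Split $k_\nu^\theta=k_1+k_2$, where $k_1$ is the part of the mixture with $Z\le T^{3/\nu}$. A function in the unit ball splits as $f=f_1+f_2$ with $\|f_i\|_{k_i}\le1$ [19]. Since $k_2(x,x)=\Pr(Z>T^{3/\nu})=O(T^{-3})$, we have $|f_2|=O(T^{-3/2})$.

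Let $\theta'=\theta\,T^{-3/(2\nu)}$. The spectral measure of $k_1$ has mass at most one, and is a mixture of Gaussians whose variances are at most those belonging to $\theta'$. So the proof of Lemma 2.1, and the Lipschitz bound used for (2), apply to $f_1$ with length scales $\theta'$.

As $T^{3/(2\nu)}\le T^{s/r}$, we have $V(\theta')\le T^s$ and $D_s(\theta')\le r+2$. Proposition 2.2 gives $\Gamma(\theta')=O(T^{4s})$. For large $T$, the function $f$ therefore satisfies the hypotheses of Lemma B.1 with $U=\Lambda_{\theta'}$, and $\mathrm{PE}(\Lambda_{\theta'})$ has regret at most $T^{1/2+O(s)}$. Choosing $s$ small in terms of $\eta$ completes the proof. ∎
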